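# A Short Proof of the Second-Order Expansion of Marginal Values in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs with random right-hand side, convex quadratic first-stage costs and polyhedral first-stage constraints. Dentcheva, Römisch and Schultz computed the second-order directional derivative of the marginal value in convex directions, assuming that the expected recourse function is strongly convex near, and twice continuously differentiable at, the image of a non-empty bounded optimal set. We prove their theorem without any stability theory for optimal sets. A single compactness argument in a linear image of the tangent cone gives the first derivative, the second derivative and the attainment of the infimum in their formula. Boundedness of the optimal set is not needed.

**Keywords.** Two-stage stochastic programs, marginal values, second-order directional derivatives, strong convexity, polyhedral cones

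**Mathematics Subject Classification:** 90C15, 90C31

## 1 Introduction

We study the problem

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(\chi)=\int_{\mathbb R^s}\tilde Q(z-\chi)\,\mu(dz),\tag{1.2}$$

$$\tilde Q(\xi)=\min\{q^\top w:Ww=\xi,\ w\ge0\}.\tag{1.3}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is non-empty, closed and convex, $A\in\mathbb R^{s\times m}$, $W\in\mathbb R^{s\times\bar m}$, $q\in\mathbb R^{\bar m}$, and $\mu$ is a Borel probability measure on $\mathbb R^s$. The usual hypotheses are

(A1) $\quad W(\mathbb R^{\bar m}_+)=\mathbb R^s$,

(A2) $\quad M_D:=\{u\in\mathbb R^s:W^\top u\le q\}\ne\emptyset$,

(A3) $\quad\int\|z\|\,\mu(dz)<\infty$.

They make $Q_\mu$ a finite convex function on $\mathbb R^s$ (see [2, Section 2]), and we use them for nothing else. For $Q:\mathbb R^s\to\mathbb R$ put

$$\varphi(Q)=\inf\{g(x)+Q(Ax):x\in C\},$$

and let $\psi(Q)$ be the set of minimizers. We are interested in the limits

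$$\varphi'(Q_\mu;v)=\lim_{t\to0+}\frac{\varphi(Q_\mu+tv)-\varphi(Q_\mu)}{t},$$

$$\varphi''(Q_\mu;v)=\lim_{t\to0+}\frac{\varphi(Q_\mu+tv)-\varphi(Q_\mu)-t\varphi'(Q_\mu;v)}{t^2}.$$

The first limit is treated in [4], [11]. The second was determined by Dentcheva, Römisch and Schultz [2, Theorem 3.6] for convex quadratic $g$, polyhedral $C$, and $Q_\mu$ locally strongly convex and smooth. The difficulty is that (1.1) may have many solutions, so the objective need not grow in every direction. In [2] this is overcome by a Lipschitz estimate for $\psi$ in the Hausdorff distance, adapted from Römisch and Schultz [9]. The subsequent study [3] treats derivatives of both values and solution sets, with a Lipschitz condition for solution sets and quadratic growth in prominent roles. For the general second-order theory we refer to [1], [8].

Our proof makes no attempt to control the perturbed solutions. After rescaling, the objective depends on the variable $y$ only through a linear image $\Lambda y$. Convexity alone bounds the images of almost minimizers, and their limit points are again images of tangent directions because a linear image of a polyhedral cone is closed.

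The ingredients are not new. The rescaling and the upper estimate are those of [2]. We localize minimizers of convex functions by looking at a sphere, as in Hjort and Pollard [5, Lemmas 1 and 2]. Describing non-unique solutions by their linear images is familiar from the error bounds of Luo and Tseng [6], and passing to the limit in rescaled infima is the basic pattern of epi-convergence [8, Chapters 7 and 13]. Our contribution is to combine them so that the stability theorem is no longer needed. We know of no earlier proof that does so.

Section 2 lists the elementary facts we use. Section 3 contains the theorem, its proof and an extension.

## 2 Convexity and Polyhedrality

We use two textbook results.

**Proposition 2.1** ([7, Theorem 10.8]) *If a sequence of finite convex functions on $\mathbb R^s$ converges pointwise to a finite function, then the limit is convex, hence continuous, and the convergence is uniform on bounded sets.*

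**Proposition 2.2** ([7, Theorem 19.3]) *The image of a convex polyhedron under a linear map is a convex polyhedron. In particular, it is closed.*

For $x\in C$, the cone of feasible directions is

$$R_C(x)=\{y:x+ty\in C\text{ for some }t>0\}.$$

By convexity, "some $t>0$" may be replaced by "all sufficiently small $t>0$". The tangent cone $T_C(x)=\liminf_{t\to0+}t^{-1}(C-x)$ is the closure of $R_C(x)$. If $C$ is given by finitely many inequalities $\langle a_i,\cdot\rangle\le b_i$, then

$$T_C(x)=R_C(x)=\{y:\langle a_i,y\rangle\le0\text{ whenever }\langle a_i,x\rangle=b_i\},\tag{2.1}$$

which is a polyhedral cone.

Strong convexity of $Q_\mu$ on a convex set $V$ means that $Q_\mu-\kappa\|\cdot\|^2$ is convex on $V$ for some $\kappa>0$. If $V$ is open and $Q_\mu$ is twice differentiable at $\chi_*\in V$, this implies

$$\tfrac12\langle\nabla^2Q_\mu(\chi_*)u,u\rangle\ge\kappa\|u\|^2\qquad(u\in\mathbb R^s).\tag{2.2}$$

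Conditions on $M_D$ and $\mu$ that guarantee strong convexity are given by Schultz [10].

Finally, a finite convex function $v$ has a finite directional derivative $v'(\chi_*;\cdot)$, which is convex and positively homogeneous. Hence, for some $\lambda\ge0$,

$$v'(\chi_*;u)\ge-\lambda\|u\|\qquad(u\in\mathbb R^s).\tag{2.3}$$

## 3 Second-Order Derivatives of Marginal Values

The following statement contains [2, Theorem 3.6], where $\psi(Q_\mu)$ is also assumed to be bounded.

**Theorem 3.1** *Let (A1)–(A3) hold, let $g$ be convex quadratic with Hessian $H$, and let $C$ be a convex polyhedron. Suppose that $\psi(Q_\mu)\ne\emptyset$ and $A(\psi(Q_\mu))=\{\chi_*\}$, and that $Q_\mu$ is strongly convex on an open convex neighbourhood of $\chi_*$ and twice continuously differentiable at $\chi_*$.*

*Then, for every convex $v:\mathbb R^s\to\mathbb R$ and every $x\in\psi(Q_\mu)$, we have $\varphi'(Q_\mu;v)=v(\chi_*)$ and*

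$$\varphi''(Q_\mu;v)=\min_{y\in S(x)}\Big\{\tfrac12\langle Hy,y\rangle+\tfrac12\langle\nabla^2Q_\mu(\chi_*)Ay,Ay\rangle+v'(\chi_*;Ay)\Big\},\tag{3.1}$$

*where*

$$S(x)=\{y\in T_C(x):\langle\nabla g(x),y\rangle+\langle\nabla Q_\mu(\chi_*),Ay\rangle=0\}.$$

*The minimum is attained, and its value does not depend on $x$.*

**Proof:** Write $Q=Q_\mu$, $T=T_C(x)$, $S=S(x)$, $B=H^{1/2}$ and $c=\nabla g(x)+A^\top\nabla Q(\chi_*)$. Since $x$ is optimal, $\langle c,y\rangle\ge0$ on $T$, and $S$ is the subset of $T$ where equality holds.

*Rescaling.* For $t>0$ and $u\in\mathbb R^s$ let

$$r_t(u)=\frac{Q(\chi_*+tu)-Q(\chi_*)-t\langle\nabla Q(\chi_*),u\rangle}{t^2}+\frac{v(\chi_*+tu)-v(\chi_*)}{t}.$$

These functions are convex and vanish at $0$. As $t\to0+$ they converge to

$$r(u)=\tfrac12\langle\nabla^2Q(\chi_*)u,u\rangle+v'(\chi_*;u),$$

uniformly on bounded sets by Proposition 2.1. The function minimized in (3.1) is $h(y)=\frac12\|By\|^2+r(Ay)$.

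Write the points of $C$ as $x+ty$ with $y\in C_t:=t^{-1}(C-x)\subset T$. Since $g$ is quadratic, we obtain the exact identity

$$D(t):=\frac{\varphi(Q+tv)-\varphi(Q)-tv(\chi_*)}{t^2}=\inf_{y\in C_t}F_t(y),$$

where

$$F_t(y)=\frac{\langle c,y\rangle}{t}+\tfrac12\|By\|^2+r_t(Ay).\tag{3.2}$$

The first two terms of $F_t$ are non-negative on $C_t$. Also $0\in C_t$ and $F_t(0)=0$.

*Upper estimate.* If $y\in S$, then $y\in C_t$ for all small $t$ by (2.1), and $F_t(y)\to h(y)$. Hence

$$\limsup_{t\to0+}D(t)\le\inf_S h.\tag{3.3}$$

*Localization.* By (2.2) and (2.3), $r$ is positive on some sphere $\|u\|=\rho>0$. By uniform convergence there is an $M$ such that, for all small $t$, we have $r_t>0$ on this sphere and $r_t\ge-M$ inside it. A convex function that vanishes at $0$ and is positive on the sphere is positive outside it as well. Thus, for all small $t$,

$$r_t\ge-M\ \text{ on }\mathbb R^s,\qquad r_t(u)>0\ \text{ for }\|u\|\ge\rho.$$

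By (3.2), it follows that $-M\le D(t)\le0$, and that every $y\in C_t$ with $F_t(y)\le0$ satisfies

$$0\le\langle c,y\rangle\le Mt,\qquad\|By\|^2\le2M,\qquad\|Ay\|<\rho.\tag{3.4}$$

*Lower estimate.* Choose $t_k\to0+$ with $D(t_k)\to\liminf_{t\to0+}D(t)$. Choose $y_k\in C_{t_k}$ with

$$F_{t_k}(y_k)\le\min\{0,\,D(t_k)+1/k\},$$

taking $y_k=0$ if $D(t_k)=0$. Consider the linear map

$$\Lambda y=(\langle c,y\rangle,\,By,\,Ay).\tag{3.5}$$

By (3.4) the sequence $\Lambda y_k$ is bounded, and its first component tends to $0$. It lies in $\Lambda(T)$, which is closed by Proposition 2.2. So, along a subsequence, $\Lambda y_k\to\Lambda\bar y$ for some $\bar y\in T$. Then $\langle c,\bar y\rangle=0$, that is, $\bar y\in S$. Dropping the first term of (3.2) and using the locally uniform convergence of $r_t$, we get

$$\liminf_{t\to0+}D(t)=\lim_kF_{t_k}(y_k)\ge\lim_k\Big(\tfrac12\|By_k\|^2+r_{t_k}(Ay_k)\Big)=h(\bar y)\ge\inf_Sh.$$

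Together with (3.3) this gives $\lim_{t\to0+}D(t)=h(\bar y)=\min_Sh$.

Since this limit is finite, the definition of $D$ shows that $\varphi'(Q;v)=v(\chi_*)$. Therefore $\varphi''(Q;v)=\lim_{t\to0+}D(t)$, which proves (3.1). The value does not depend on $x$ because $D$ does not. □

**Remark 3.2** Besides Taylor expansion, the proof in [2] needs three further arguments:

- the solvability of the perturbed problems and the Lipschitz estimate for their optimal sets ([2, Theorem 3.1], resting on [9]);
- the first-order theorem ([2, Theorem 3.3]), which is used to place the limit direction in $S(x)$;
- a separate analysis of recession directions, to show that the infimum is attained.

None of these is used or reproved above. The points $y_k$ need not be minimizers and need not be bounded. The first inequality in (3.4) places $\bar y$ in $S(x)$, and $\bar y$ is automatically a minimizer of $h$ there.

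The same proof works under weaker hypotheses. In the next statement, $\Lambda$ is defined by (3.5), with $B$ and $c$ as in the proof. Condition (ii) holds for every polyhedron $C$. Condition (iii) holds for convex $v$, and also for the directions $v=\tilde v-Q_\mu$ with $\tilde v$ convex, which are mentioned in [2, Remark 3.2].

**Corollary 3.3** *Let (A1)–(A3) hold, let $g$ be convex quadratic with Hessian $H$, and let $C$ be closed and convex. Let $x\in\psi(Q_\mu)$, $\chi_*=Ax$ and $v:\mathbb R^s\to\mathbb R$. Suppose that*

*(i) $Q_\mu$ is differentiable at $\chi_*$, and for each $u\ne0$ the limit*

$$Q_\mu''(\chi_*;u)=\lim_{t\to0+}t^{-2}\big(Q_\mu(\chi_*+tu)-Q_\mu(\chi_*)-t\langle\nabla Q_\mu(\chi_*),u\rangle\big)$$

*exists and is finite and positive;*

*(ii) the cone $\Lambda(R_C(x))$ is closed;*

*(iii) $Q_\mu+t_1v$ is convex for some $t_1>0$.*

*Then $\varphi'(Q_\mu;v)=v(\chi_*)$ and, with $Q_\mu''(\chi_*;0)=0$,*

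$$\varphi''(Q_\mu;v)=\min_{y\in S(x)}\Big\{\tfrac12\langle Hy,y\rangle+Q_\mu''(\chi_*;Ay)+v'(\chi_*;Ay)\Big\}.$$

**Proof:** We check the properties used in the proof of Theorem 3.1, now with $r=Q_\mu''(\chi_*;\cdot)+v'(\chi_*;\cdot)$.

By (iii), $v$ is a difference of finite convex functions. So $v'(\chi_*;\cdot)$ is finite, continuous and positively homogeneous, and (2.3) holds. For $0<t\le t_1$, the function $Q_\mu+tv$ is a convex combination of $Q_\mu$ and $Q_\mu+t_1v$. Hence $r_t$ is convex.

The function $Q_\mu''(\chi_*;\cdot)$ is continuous by Proposition 2.1 and positively homogeneous of degree two. By (i) it is therefore at least $\kappa\|\cdot\|^2$ for some $\kappa>0$. This replaces (2.2).

Since $T$ is the closure of $R_C(x)$, (ii) gives $\Lambda(T)=\Lambda(R_C(x))$. So $\Lambda(T)$ is closed, as the lower estimate requires. In the upper estimate, replace $y\in S$ by an element of $R_C(x)$ with the same image under $\Lambda$. This element belongs to $S$ and has the same value of $h$. The rest of the proof is unchanged. □

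We close with an example. It shows that the formula can hold when the Lipschitz estimate for optimal sets fails, and that (ii) cannot be omitted.

**Example 3.4** Let $m=2$, $s=1$, $W=(1,-1)$, $q=(1,1)^\top$, and let $\mu$ be uniform on $[-\frac12,\frac12]$. Then $Q_\mu(\chi)=\chi^2+\frac14$ for $|\chi|\le\frac12$. Take $C=\{x:x_2^2\le x_1\}$, $v(\chi)=-\chi$ and $0<t<1$. In both cases below $\psi(Q_\mu)=\{0\}$, and

$$R_C(0)=\{y:y_1>0\}\cup\{0\}.$$

(a) Let $g=0$ and $A=(1,0)$, as in [2, Remark 3.2]. The cone $\Lambda(R_C(0))$ is a closed ray, so Corollary 3.3 gives

$$\varphi''(Q_\mu;v)=\min_{y_1\ge0}(y_1^2-y_1)=-\tfrac14.$$

However, $\psi(Q_\mu+tv)=\{x:x_1=t/2,\ x_2^2\le t/2\}$ has Hausdorff distance at least $\sqrt{t/2}$ from $\psi(Q_\mu)$.

(b) Let $g(x)=x_1$ and $A=(0,1)$. Now $\Lambda y=(y_1,0,y_2)$, and $\Lambda(R_C(0))$ is not closed. Minimizing over $x_1$ first gives

$$\varphi(Q_\mu+tv)=\min_{x_2}\{x_2^2+Q_\mu(x_2)-tx_2\}=\tfrac14-\tfrac18t^2.$$

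Thus $\varphi''(Q_\mu;v)=-\frac18$, whereas the right-hand side of (3.1) equals $\min_{y_2}(y_2^2-y_2)=-\frac14$.

## References

[1] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York 2000.

[2] D. Dentcheva, W. Römisch and R. Schultz, Strong convexity and directional derivatives of marginal values in two-stage stochastic programming, in: Stochastic Programming: Numerical Techniques and Engineering Applications (K. Marti and P. Kall, eds.), Springer, Berlin 1995.

[3] D. Dentcheva and W. Römisch, Differential stability of two-stage stochastic programs, SIAM Journal on Optimization 11 (2000), 87–112.

[4] J. Dupačová, Stability and sensitivity analysis for stochastic programming, Annals of Operations Research 27 (1990), 115–142.

[5] N.L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes, preprint 1993, arXiv:1107.3806.

[6] Z.-Q. Luo and P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, SIAM Journal on Control and Optimization 30 (1992), 408–425.

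[7] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton 1970.

[8] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, Berlin 1998.

[9] W. Römisch and R. Schultz, Lipschitz stability for stochastic programs with complete recourse, SIAM Journal on Optimization 6 (1996), 531–547.

[10] R. Schultz, Strong convexity in stochastic programs with complete recourse, Journal of Computational and Applied Mathematics 56 (1994), 3–22.

[11] A. Shapiro, Asymptotic analysis of stochastic programs, Annals of Operations Research 30 (1991), 169–186.
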